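# A Short Proof of the Disagreement Coefficient Bounds for Smooth Classification Boundaries

Claude

*Autonomous unpublished manuscript*

**Abstract**

The label complexity of disagreement-based active learning is controlled by the disagreement coefficient $\theta(\varepsilon)$. For smooth classification boundaries in $[0,1]^{d+1}$, Wang (2011) proved that $\theta(\varepsilon)=O(\varepsilon^{-d/(\alpha+d)})$ under smoothness of order $\alpha$, and that $\theta(\varepsilon)=O(\log^{2d}\frac1\varepsilon)$ under infinite smoothness. His proofs rest on two Landau-Kolmogorov type inequalities. We obtain both bounds from one short argument that uses no interpolation inequality. On any cube, a few hypotheses, chosen by maximizing a determinant, dominate all the others up to a Taylor remainder. For infinite smoothness the argument gives the better bound $O((\log\frac1\varepsilon/\log\log\frac1\varepsilon)^d)$. We show that this order is optimal, which answers a question of Wang.

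**Keywords:** active learning, disagreement coefficient, smooth boundary, barycentric spanner

## 1. Introduction

An active learner sees many unlabeled points and decides which of them to have labeled. A natural strategy is to ask only about points on which the hypotheses that still look good disagree. The saving then depends on how quickly this set of points shrinks.

Two examples under the uniform distribution on $[0,1]$ show the extremes. The thresholds within distance $\varepsilon$ of a given threshold disagree on a set of measure at most $2\varepsilon$, so almost all labels can be skipped. The intervals within distance $\varepsilon$ of the empty interval cover the whole space, so none can be skipped. The *disagreement coefficient* of Hanneke (2007) measures where a problem lies between these cases.

Wang (2011) showed that the coefficient is small when the classification boundaries are graphs of smooth functions. His method is to prove that two smooth boundaries which are close on average are close at every point. This takes one interpolation inequality for finite smoothness and another for infinite smoothness.

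In this paper we prove his upper bounds without that step. The region of disagreement is measured by the integral of a supremum over infinitely many hypotheses. On each cell of a grid, we bound the supremum by a sum over a few of those same hypotheses, plus a small error. Each term of the sum has a small integral by assumption, so it only remains to count the terms. A fine grid gives the theorem for finite smoothness. A single cell gives the theorem for infinite smoothness, with the optimal rate.

### 1.1 Related Works

The closest work is Wang (2011), which extends Wang (2009). We keep his opening reduction, inequalities (1) and (2) below, and replace the rest. Section 3.3 compares the two proofs, and also considers the shorter version of his proof that standard tools would give.

For smoothly parametrized classes of dimension $N$, Friedman (2009) bounded the limiting disagreement coefficient by $O(N^{3/2})$, and Mahalanabis (2011) improved this to $O(N)$. Both use John's ellipsoid. A related fact in sensitivity sampling (Langberg and Schulman, 2010) is that the total $\ell_1$ sensitivity of a linear space is at most its dimension (see Woodruff and Yasuda, 2023). Our proof applies this kind of dimension count, cell by cell, to a nonparametric class.

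The tools are classical. The determinant argument is that of Auerbach's lemma, known in learning theory through the barycentric spanners of Awerbuch and Kleinberg (2008). Taylor approximation on a grid is familiar from Kolmogorov and Tikhomirov (1959). Our lower bound uses the extremal property of Christoffel functions (see Nevai, 1986). We prove what we need of each.

## 2. Background

Let $\mathcal H$ be a set of classifiers $\mathcal X\to\{-1,1\}$, and let $X$ be a random instance with distribution $\mathcal D_X$. Put $\rho(h,h')=\Pr(h(X)\ne h'(X))$ and $B(h,r)=\{h'\in\mathcal H:\rho(h,h')\le r\}$. For $V\subset\mathcal H$, let $DIS(V)$ be the set of points on which some two members of $V$ differ, and let $\Delta(V)=\Pr(X\in DIS(V))$.

**Definition 1** *The disagreement coefficient at $h^*\in\mathcal H$ is*
$$\theta(\varepsilon)=\sup_{r\ge\varepsilon}\frac{\Delta(B(h^*,r))}{r}.$$

In applications $h^*$ is the best classifier in $\mathcal H$. Our upper bounds hold uniformly over all $h^*\in\mathcal H$, and they pass to subclasses of $\mathcal H$. Asymptotic notation refers to $\varepsilon\to0$. We abbreviate
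$$\Lambda=\frac{\log\frac1\varepsilon}{\log\log\frac1\varepsilon},\qquad\text{so that}\qquad\Lambda\log\Lambda\sim\log\frac1\varepsilon .$$

## 3. Main Results

Section 3.1 defines the hypothesis spaces. Section 3.2 proves the upper bounds and then shows that they are optimal. Section 3.3 compares the argument with the interpolation approach.

### 3.1 Smoothness

For $\alpha>0$ let $\underline\alpha=\lceil\alpha\rceil-1$. For a function $u$ on a cube, with partial derivatives $D^{\mathbf k}u$ in multi-index notation, set
$$[u]_\alpha=\max_{|\mathbf k|=\underline\alpha}\ \sup_{x\ne y}\frac{|D^{\mathbf k}u(x)-D^{\mathbf k}u(y)|}{\|x-y\|^{\alpha-\underline\alpha}},\qquad \|u\|_\alpha=\max_{|\mathbf k|\le\underline\alpha}\ \sup_x|D^{\mathbf k}u(x)|+[u]_\alpha .$$
Write $I=[0,1]^d$. Let $F_C^\alpha$ be the set of functions on $I$ with $\|u\|_\alpha\le C$, and let $F_C^\infty=\bigcap_{\alpha>0}F_C^\alpha$.

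**Definition 2** *Let $\mathcal X=I\times[0,1]$. For $f:I\to[0,1]$, let $h_f(x,t)=1$ if $t\ge f(x)$ and $h_f(x,t)=-1$ otherwise. For $0<\alpha\le\infty$, the space $\mathcal H_C^\alpha$ consists of all such $h_f$ with $f\in F_C^\alpha$.*

These are Wang's hypothesis spaces.[1] We write $f^*$ for the boundary of $h^*$.

> [1] As in Wang's proof, the graphs lie inside $\mathcal X$. One may also admit the classifiers $-h_f$. A ball $B(h^*,r)$ then splits into a part $B_+$ oriented like $h^*$ and an opposite part $B_-$. If $h'\in B_-$, then $B_-\subset B(h',2r)$, and the region of disagreement lies in $DIS(B_+)\cup DIS(B_-)\cup\{h'\ne h^*\}$. Since our upper bounds hold at every center, only their constants change.

### 3.2 Disagreement Coefficient

The first theorem is Theorem 9 of Wang (2011), which is stated there for $\alpha>d$. The density is allowed to vanish.

**Theorem 3** *Let $\mathcal H=\mathcal H_C^\alpha$ with $1\le\alpha<\infty$. Suppose that $\mathcal D_X$ has a density $p$ with $ag\le p\le bg$ on $\mathcal X$, where $0<a\le b$ and $\|g\|_\alpha<\infty$. Then*
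$$\theta(\varepsilon)=O\big(\varepsilon^{-d/(\alpha+d)}\big).$$

The second improves his Theorem 10, which gives $O(\log^{2d}\frac1\varepsilon)$ under the same hypotheses.

**Theorem 4** *Let $\mathcal H=\mathcal H_C^\infty$. Suppose that $\mathcal D_X$ has a density $p$ with $0<a\le p\le b$ on $\mathcal X$. Then*
$$\theta(\varepsilon)=O(\Lambda^d).$$

The idea is that a family of functions lying near an $N$-dimensional space is dominated by $N$ of its own members.

**Lemma 5** *Let $\mathcal F$ be a uniformly bounded family of real functions on a set $Q$, and let $W$ be a linear space of functions on $Q$ of dimension at most $N$. Suppose that each member of $\mathcal F$ is uniformly within $\delta$ of some member of $W$. Then there are $\Phi_1,\dots,\Phi_n\in\mathcal F$, with $n\le N$, such that everywhere on $Q$*
$$\sup_{\Phi\in\mathcal F}|\Phi|\le2\sum_{i=1}^n|\Phi_i|+(2N+1)\delta .$$

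We apply the lemma to Wang's functions
$$\Phi_f(x)=\int_{f^*(x)}^{f(x)}g(x,t)\,dt,\qquad h_f\in\mathcal H .$$
For Theorem 4 we take $g\equiv1$, so that $\Phi_f=f-f^*$. The only other ingredients are Taylor's formula and the chain rule, in the following forms. Both lemmas are proved in Section 4.

**Lemma 6** *(i) On a cube of side $\ell$ in $I$, a function $u$ with $\|u\|_\alpha<\infty$ is uniformly within $[u]_\alpha(d\ell)^\alpha/\underline\alpha!$ of a polynomial of degree at most $\underline\alpha$.*

*(ii) In the setting of Theorem 3, $\|\Phi_f\|_\alpha$ is bounded by a constant depending only on $\alpha$, $d$, $C$ and $\|g\|_\alpha$.*

**Proof of Theorems 3 and 4** Fix $r\ge\varepsilon$ and let $B=\{f:h_f\in B(h^*,r)\}$. Note that $g\ge p/b\ge0$. The classifiers $h_f$ and $h^*$ differ exactly between their graphs, so
$$\int_I|\Phi_f|\le\frac ra\qquad\text{for all }f\in B. \tag{1}$$
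Above a point $x$, the region of disagreement is an interval with endpoints $\inf_Bf(x)$ and $\sup_Bf(x)$. The integral of $g(x,\cdot)$ over this interval is $\sup_B\Phi_f(x)-\inf_B\Phi_f(x)$. These envelopes are continuous in $x$, because the $f$ and the $\Phi_f$ are uniformly Lipschitz. Hence
$$\Delta(B(h^*,r))\le2b\int_I\sup_{f\in B}|\Phi_f|. \tag{2}$$

Let $\alpha<\infty$ and $A$ be such that $\|\Phi_f\|_\alpha\le A$ for all $h_f\in\mathcal H$. Cut $I$ into $m^d$ cubes of side $1/m$. By Lemma 6(i), Lemma 5 applies to $\{\Phi_f:f\in B\}$ on each cube $Q$, with $W$ the polynomials of degree at most $\underline\alpha$ and
$$N=(\underline\alpha+1)^d,\qquad\delta=\frac{A(d/m)^\alpha}{\underline\alpha!}.$$
The functions selected by the lemma satisfy (1). Therefore
$$\int_Q\sup_{f\in B}|\Phi_f|\le\frac{2Nr}a+(2N+1)\,\delta\,\mathrm{vol}(Q).$$
Sum over the cubes, apply (2), and divide by $r\ge\varepsilon$. This gives, for every integer $m\ge1$,
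$$\theta(\varepsilon)\le6b\,(\underline\alpha+1)^d\left(\frac{m^d}a+\frac{A\,(d/m)^\alpha}{\underline\alpha!\;\varepsilon}\right). \tag{3}$$

For Theorem 3, take $A$ from Lemma 6(ii) and $m=\lceil\varepsilon^{-1/(\alpha+d)}\rceil$. Then $m^{-\alpha}/\varepsilon\le m^d$, so (3) gives $\theta(\varepsilon)=O(m^d)$.

For Theorem 4, the value $A=2C$ works for every $\alpha$. Take $m=1$ and $\alpha=k+1$, where $k=\lceil2\Lambda\rceil$. Since $\log(k!/d^{k+1})\sim k\log k\sim2\log\frac1\varepsilon$, we have $d^{k+1}/k!\le\varepsilon$ for small $\varepsilon$. So (3) gives $\theta(\varepsilon)\le6b(k+1)^d(1/a+2C)$. ∎

Neither bound can be improved. For finite $\alpha$ this is Theorem 13 of Wang (2011), whose proof treats the center $f^*\equiv\frac12$.[2] For $\alpha=\infty$ he had only the trivial bound $\Omega(1)$. Both cases again follow from a dimension count.

**Theorem 7** *Let $\mathcal H=\mathcal H_C^\alpha$ with $1\le\alpha\le\infty$, and let $\mathcal D_X$ be uniform. Suppose that $\max f^*<1$ and that $f^*\in F_{C'}^\alpha$ for some $C'<C$. Then $\theta(\varepsilon)=\Omega(\varepsilon^{-d/(\alpha+d)})$ if $\alpha<\infty$, and $\theta(\varepsilon)=\Omega(\Lambda^d)$ if $\alpha=\infty$.*

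**Proof** Put $\sigma=\min(C-C',\,1-\max f^*)>0$. Let $e_1,\dots,e_N$ be orthonormal functions in $L^2(I)$, and let $U=\{\sum c_ie_i:\sum c_i^2=1\}$. Suppose that
$$\varepsilon u^2\in F_\sigma^\alpha\qquad\text{for all }u\in U. \tag{4}$$
Then each $f^*+\varepsilon u^2$ is the boundary of a member of $\mathcal H$ at distance $\varepsilon$ from $h^*$. By Cauchy-Schwarz, $\max_{u\in U}u(x)^2=\sum_ie_i(x)^2$. The region of disagreement therefore contains the set
$$\Big\{(x,t):\ 0\le t-f^*(x)<\varepsilon\sum_ie_i(x)^2\Big\},$$
which has volume $N\varepsilon$. So (4) implies $\theta(\varepsilon)\ge N$. We now arrange (4) with $N=m^d$.

For $\alpha<\infty$, use the functions $\prod_{l=1}^d\sqrt2\sin(\pi j_lx_l)$ with $1\le j_l\le m$. Cauchy-Schwarz gives $|D^{\mathbf k}u|\le(2m)^{d/2}(\pi m)^{|\mathbf k|}$, and Leibniz's rule gives $|D^{\mathbf k}(u^2)|\le(2m)^d(2\pi m)^{|\mathbf k|}$. Between $x$ and $y$, a derivative of $u^2$ of order $\underline\alpha$ thus changes by
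$$O\big(m^{d+\underline\alpha}\min(1,m\|x-y\|)\big)=O\big(m^{d+\alpha}\|x-y\|^{\alpha-\underline\alpha}\big).$$
Hence $\|u^2\|_\alpha=O(m^{d+\alpha})$, and (4) holds for $m=\lfloor c\,\varepsilon^{-1/(\alpha+d)}\rfloor$ with a small constant $c>0$.

For $\alpha=\infty$, use the products $\prod_{l=1}^dL_{j_l}(x_l)$ with $0\le j_l<m$, where
$$L_j(s)=\frac{\sqrt{2j+1}}{j!}\,\frac{d^j}{ds^j}(s^2-s)^j$$
are the orthonormal Legendre polynomials on $[0,1]$. The absolute values of the coefficients of $(s^2-s)^j$ sum to $2^j$. So $L_j$ and all its derivatives are bounded on $[0,1]$ by $\sqrt{2j+1}\,2^j(2j)!/j!\le(4m)^m$, and $|D^{\mathbf k}u|\le m^{d/2}(4m)^{dm}$ for every $\mathbf k$.

Since $u^2$ has degree less than $2dm$, Leibniz's rule bounds $u^2$ and all its derivatives by $M=m^d(8m)^{2dm}$. The mean value theorem then gives $u^2\in F_{(d+1)M}^\infty$. For $m=\lfloor\Lambda/(4d)\rfloor$ we have $\log M\sim\frac12\log\frac1\varepsilon$. Thus $\varepsilon M\to0$, and (4) holds for small $\varepsilon$. ∎

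> [2] Some condition on the center is necessary. Let $\alpha<\infty$, let $f^*\equiv C\le1$, and let $\mathcal D_X$ be uniform. Every $f\in B$ has $\max f\ge C-r$, and hence $[f-f^*]_\alpha=[f]_\alpha\le r$. The proof of the upper bounds, with $g\equiv1$, $m=1$ and $\delta=O(r)$, then gives $\theta(\varepsilon)=O(1)$.

#### 3.2.1 Label Complexity for Smooth Problems

Wang's comparison of active and passive learning now follows as in his paper. In the setting of Theorem 3, assume that $\alpha>d$, that the Bayes classifier lies in $\mathcal H$, and that Tsybakov's noise condition holds with exponent $\kappa<\infty$. At a fixed confidence level, the algorithms of Hanneke (2011) and Koltchinskii (2010) reach excess error $\varepsilon$ with
$$\tilde O\Big(\theta(\varepsilon^{1/\kappa})\,\varepsilon^{-2+(2-d/\alpha)/\kappa}\Big)$$
labels, where $\tilde O$ hides logarithmic factors. Up to such factors, the minimax rate of passive learning is $\varepsilon^{-2+(1-d/\alpha)/\kappa}$ (Tsybakov, 2004). We quote these results in the form given by Wang (2011, Sections 2 and 3.1).

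By Theorem 3, the ratio of the active bound to the passive rate is $\tilde O(\varepsilon^{\alpha/(\kappa(\alpha+d))})$, which tends to zero. This is Wang's Theorem 14.

### 3.3 Discussion

After (1) and (2), Wang bounds $\sup_x|\Phi_f(x)|$ separately for each $f$. For finite smoothness he proves a Landau-Kolmogorov inequality of fractional order, by an induction with seven cases, and applies it to iterated antiderivatives of a rescaled function. For infinite smoothness he quotes an inequality of Gorny (1939) and extends it to several variables by a second induction with four cases.

That route can be shortened with standard tools. The estimate for finite $\alpha$ is of Gagliardo-Nirenberg type (see Nirenberg, 1966). A well-known way to prove such estimates is to combine Taylor's formula with the inequality
$$\sup_Q|P|\le\frac{K}{\mathrm{vol}(Q)}\int_Q|P| \tag{5}$$
for polynomials $P$ of a given degree. One must then control $K$. Finite smoothness needs $K$ to be independent of the cube, which follows quickly from equivalence of norms and rescaling. Infinite smoothness needs $K$ to grow only polynomially with the degree, which requires a further tool such as Markov's inequality for derivatives of polynomials.

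The present proof needs neither fact, since the only property of polynomials it uses is the number of monomials. This is why the single estimate (3) covers both theorems. Avoiding (5) has two further benefits.

First, no bound on $\sup_x|\Phi_f(x)|$, inserted into (2), can give Theorem 4. Indeed $\sum_{j<m}L_j(1)^2=\sum_{j<m}(2j+1)=m^2$. So one of the perturbations $\varepsilon u^2$ in the proof of Theorem 7 takes the value $\varepsilon m^{2d}$ at a corner of $I$. That route therefore yields $O(\Lambda^{2d})$ at best, while the true order is $\Lambda^d$.

Second, Lemma 5 is a pointwise statement and involves no measure. Theorems 3 and 4 therefore hold when $\mathcal D_X=p(x,t)\,dt\,\mu(dx)$ for an *arbitrary* Borel probability measure $\mu$ on $I$, with the same conditions on $p$ and the same constants. In the proof, one takes the cubes disjoint and integrates against $\mu$. By contrast, (5) fails for general $\mu$, for example for a point mass.

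## 4. Proofs of Lemmas 5 and 6

**Proof of Lemma 5** For each $\Phi\in\mathcal F$ fix $P_\Phi\in W$ with $|\Phi-P_\Phi|\le\delta$. Let $n\le N$ be the dimension of the span of the $P_\Phi$. If $n=0$ the claim is immediate. Otherwise identify the span with $\mathbb R^n$.

The $P_\Phi$ form a bounded spanning set, so $|\det(P_{\Phi_1},\dots,P_{\Phi_n})|$ has a finite positive supremum over $\Phi_1,\dots,\Phi_n\in\mathcal F$. Choose a tuple attaining at least half of it. Given $\Phi\in\mathcal F$, write $P_\Phi=\sum_ic_iP_{\Phi_i}$. Replacing $\Phi_i$ by $\Phi$ multiplies the determinant by $c_i$, so $|c_i|\le2$. Consequently
$$|\Phi|\le\delta+2\sum_{i=1}^n|P_{\Phi_i}|\le\delta+2\sum_{i=1}^n\big(|\Phi_i|+\delta\big).\qquad∎$$

**Proof of Lemma 6** (i) Let $P$ be the Taylor polynomial of $u$ of degree $\underline\alpha$ at a point $x_0$ of the cube. For $x$ in the cube put $v=x-x_0$, so that $\|v\|\le\|v\|_1\le d\ell$. By Lagrange's form of the remainder, there is a $\xi$ on the segment from $x_0$ to $x$ (with $\xi=x$ if $\underline\alpha=0$) such that
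$$|u(x)-P(x)|=\Big|\sum_{|\mathbf k|=\underline\alpha}\frac{v^{\mathbf k}}{\mathbf k!}\big(D^{\mathbf k}u(\xi)-D^{\mathbf k}u(x_0)\big)\Big|\le\frac{\|v\|_1^{\underline\alpha}}{\underline\alpha!}\,[u]_\alpha\|v\|^{\alpha-\underline\alpha}\le\frac{[u]_\alpha(d\ell)^\alpha}{\underline\alpha!}.$$

(ii) For $0\le s\le1$, the function $f_s=(1-s)f^*+sf$ lies in $F_C^\alpha$ and takes values in $[0,1]$. We have
$$\Phi_f(x)=\int_0^1\big(f(x)-f^*(x)\big)\,g(x,f_s(x))\,ds .$$
By the chain rule, each $x$-derivative of the integrand of order at most $\underline\alpha$ is a fixed polynomial in the functions $D^{\mathbf k}(f-f^*)(x)$, $D^{\mathbf k}f_s(x)$ and $(D^{\mathbf j}g)(x,f_s(x))$, with $|\mathbf k|,|\mathbf j|\le\underline\alpha$.

These functions are bounded and Hölder of exponent $\alpha-\underline\alpha$, with constants depending only on $\alpha$, $d$, $C$ and $\|g\|_\alpha$. Indeed, the derivatives of top order are Hölder by assumption, those of lower order are Lipschitz, and $x\mapsto(x,f_s(x))$ is Lipschitz because $\alpha\ge1$. Sums, products and integration over $s$ preserve bounds of this kind. ∎

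## 5. Conclusion

Both of Wang's upper bounds follow from Taylor's formula and the choice of a large determinant. The disagreement coefficient is bounded by a constant times the number of Taylor coefficients used. This number has order $\varepsilon^{-d/(\alpha+d)}$ for smoothness $\alpha$, and order $(\log\frac1\varepsilon/\log\log\frac1\varepsilon)^d$ for infinite smoothness. Both orders are attained under the uniform distribution, which settles the open problem stated at the end of Wang (2011).

We have not optimized the constants, and their best dependence on $d$ and $\alpha$ remains to be determined.

## References

B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *Journal of Computer and System Sciences*, 74:97–114, 2008.

E. Friedman. Active learning for smooth problems. In *22nd Annual Conference on Learning Theory*, 2009.

A. Gorny. Contribution à l'étude des fonctions dérivables d'une variable réelle. *Acta Mathematica*, 71:317–358, 1939.

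S. Hanneke. A bound on the label complexity of agnostic active learning. In *24th International Conference on Machine Learning*, 2007.

S. Hanneke. Rates of convergence in active learning. *Annals of Statistics*, 39:333–361, 2011.

A. N. Kolmogorov and V. M. Tikhomirov. ε-entropy and ε-capacity of sets in function spaces. *Uspekhi Matematicheskikh Nauk*, 14(2):3–86, 1959.

V. Koltchinskii. Rademacher complexities and bounding the excess risk in active learning. *Journal of Machine Learning Research*, 11:2457–2485, 2010.

M. Langberg and L. J. Schulman. Universal ε-approximators for integrals. In *21st ACM-SIAM Symposium on Discrete Algorithms*, 2010.

S. Mahalanabis. A note on active learning for smooth problems. arXiv:1103.3095, 2011.

P. Nevai. Géza Freud, orthogonal polynomials and Christoffel functions. A case study. *Journal of Approximation Theory*, 48:3–167, 1986.

L. Nirenberg. An extended interpolation inequality. *Annali della Scuola Normale Superiore di Pisa*, 20:733–737, 1966.

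A. Tsybakov. Optimal aggregation of classifiers in statistical learning. *Annals of Statistics*, 32:135–166, 2004.

L. Wang. Sufficient conditions for agnostic active learnable. In *Advances in Neural Information Processing Systems*, 2009.

L. Wang. Smoothness, disagreement coefficient, and the label complexity of agnostic active learning. *Journal of Machine Learning Research*, 12:2269–2292, 2011.

D. P. Woodruff and T. Yasuda. Sharper bounds for $\ell_p$ sensitivity sampling. arXiv:2306.00732, 2023.
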